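\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill $\Box$\end{trivlist}}

\begin{document}
\title{A short convergence proof for an iterative scheme\\ for nonlinear equations with monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the theorem of Hoang and Ramm on a regularized Newton scheme,
stopped by a discrepancy principle, for ill-posed equations with monotone operators.
The residual is estimated by one induction, which runs until the stopping rule is met.
Solutions of the regularized equation are not needed, the initial element is arbitrary,
and the parameters are subject to one explicit inequality.
A variant of the induction gives the theorem under the original parameter conditions.
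\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $F:H\to H$ be twice Fr\'echet differentiable.
We consider a solvable equation
\begin{equation}
\label{eq}
F(u)=f
\end{equation}
in which $F$ is monotone, that is,
\begin{equation}
\label{mon}
\langle F(u)-F(v),u-v\rangle\ge 0,\qquad \forall u,v\in H.
\end{equation}
The solutions form a closed convex set (see \cite{R}), and $y$ stands for the solution of least norm.
Fix $u_0\in H$, put $B(u_0,R):=\{u:\|u-u_0\|\le R\}$, and suppose that for every $R>0$
\begin{equation}
\label{M}
\|F^{(j)}(u)\|\le M_j(R),\qquad u\in B(u_0,R),\quad 0\le j\le 2.
\end{equation}
In place of $f$ one is given $f_\delta$ with $\|f_\delta-f\|\le\delta$. We take $0<\delta\le1$ (cf.\ \cite[Remark 8]{HR}).

Hoang and Ramm \cite[Theorem 10]{HR} proved that the Newton-type scheme \eqref{it} below,
stopped by a discrepancy principle, solves \eqref{eq} stably; see also their survey \cite{HRs}.
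They compare the iterates $u_n$ with the solutions $V_n$ of the regularized equations
$F(V_n)+a_nV_n=f_\delta$. Their proof uses the monotonicity in $n$ and the limiting behavior of
$\|F(V_n)-f_\delta\|$, two auxiliary stopping indices, a system of five inequalities for the
parameters, and a convergence theorem from \cite{R}.

Our aim is a proof that needs none of these. The element $F(u_{n+1})+a_nu_{n+1}-f_\delta$ is a
Taylor remainder, and by monotonicity it controls $\|u_{n+1}\|$ up to the term $\delta/a_n$.
That term is bounded for as long as the stopping rule is not met. These facts close an induction
on the residual and prove the theorem for every $u_0$ and all sufficiently large $a_0$
(Theorem~\ref{main}). In \cite{HR} the words ``sufficiently large'' are specified by inequalities
different from ours. So that no case is lost, Theorem~\ref{orig} covers those inequalities by a
second induction of the same length, independent of the first. The $V_n$ appear only there.

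The scheme goes back to Bakushinskii \cite{B}. Bakushinsky and Smirnova \cite{BS} studied it with
the stopping rule \eqref{stop} for $\gamma=\frac12$. Bounding the noise through the failure of the
stopping test is a familiar device in such work. The alternate estimation of steps and Taylor
remainders is that of the Newton--Mysovskikh theorem (see \cite{OR}). The residual of the
regularized equation is used in \cite{HRc} for the continuous analog of the scheme. It is also used
by Chen \cite{C} for first-order methods with exact data, in one case without regularized solutions.
The two lemmas below are not new. The first is obtained in \cite[proof of Theorem 7]{HRd} by way of
the regularized solution, and the second is Minty's argument \cite{Mi}. We prove both directly.

\section{Auxiliary and main results}

Everywhere below
\begin{equation}
\label{an}
a_n=\frac{d_0}{(d+n)^b},\qquad d_0>0,\quad d\ge1,\quad 0<b\le1,
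\end{equation}
and $C_1>1$, $0<\gamma\le1$. These constants and $u_0$ stay fixed as $\delta\to0$.
Note that $\delta\le\delta^\gamma\le 1$.

\subsection{Auxiliary results}

When $n$ increases by one, $a_0/a_n=(1+n/d)^b$ increases by at most $b/d\le1$. Hence
$a_n-a_{n+1}\le a_na_{n+1}/a_0\le a_{n+1}$, and so
\begin{equation}
\label{slow}
a_n\le 2a_{n+1},\qquad 0<a_n-a_{n+1}\le \frac{2a_{n+1}^2}{a_0}.
\end{equation}
By \eqref{mon}, $\langle F'(u)h,h\rangle\ge0$ for all $u,h\in H$. The Lax--Milgram lemma shows
that $F'(u)+aI$ is invertible for $a>0$, with
\begin{equation}
\label{inv}
\|(F'(u)+aI)^{-1}\|\le \frac1a.
\end{equation}
Taylor's formula and \eqref{M} give
\begin{equation}
\label{tay}
\|F(v)-F(u)-F'(u)(v-u)\|\le\frac{M_2(R)}{2}\|v-u\|^2,\qquad u,v\in B(u_0,R).
\end{equation}

\begin{lem}
\label{norm}
For all $u\in H$ and $a>0$,
$$
\|u\|\le\|y\|+\frac{\delta+\|F(u)+au-f_\delta\|}{a}.
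$$
\end{lem}

\begin{proof}
Put $p:=(F(u)+au-f)/a$. Then $u-p=-(F(u)-F(y))/a$, and \eqref{mon} gives
$$
\|2u-p-y\|^2-\|p-y\|^2=4\langle u-p,u-y\rangle\le0.
$$
Therefore $2\|u\|\le\|p+y\|+\|p-y\|\le2\|y\|+2\|p\|$. It remains to use $\|f_\delta-f\|\le\delta$.
\end{proof}

\begin{lem}
\label{conv}
If $F(v_m)\to f$ and $\limsup_{m\to\infty}\|v_m\|\le\|y\|$, then $\|v_m-y\|\to0$.
\end{lem}

\begin{proof}
The sequence is bounded. Let $v$ be the weak limit of a subsequence. Passing to the limit in
$\langle F(v_m)-F(z),v_m-z\rangle\ge0$, we get $\langle f-F(z),v-z\rangle\ge0$ for every $z\in H$.
Take $z=v-th$, divide by $t>0$, and let $t\to0$. This gives $\langle f-F(v),h\rangle\ge0$ for every
$h\in H$, so $F(v)=f$. Since $\|v\|\le\|y\|$, we have $v=y$. Thus the whole sequence converges
weakly to $y$, and $\limsup\|v_m-y\|^2=\limsup\|v_m\|^2-\|y\|^2\le0$.
\end{proof}

\subsection{Main results}

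The scheme of \cite{HR} is
\begin{equation}
\label{it}
u_{n+1}=u_n-(F'(u_n)+a_nI)^{-1}r_n,\qquad r_n:=F(u_n)+a_nu_n-f_\delta.
\end{equation}
By \eqref{inv}, it defines $u_n$ for all $n$. Put
$$
K:=\frac{\|y\|+2}{C_1-1},\qquad
L:=\max\big\{4+2C_1K,\ \|u_0\|+\|F(u_0)-f\|+1\big\}.
$$
These numbers depend neither on $\delta$ nor on the sequence $a_n$.

\begin{thm}
\label{main}
Let $u_0\in H$ be arbitrary, and let $d_0$ be so large that
\begin{equation}
\label{large}
a_0\ge\max\Big\{1,\ \frac12L^2M_2(3L)\Big\}.
\end{equation}
Then the iterates \eqref{it} have the following properties.
\begin{enumerate}
\item[{\rm(i)}] There is exactly one integer $n_\delta\ge0$ for which
\begin{equation}
\label{stop}
\|F(u_{n_\delta})-f_\delta\|\le C_1\delta^\gamma,\qquad
\|F(u_n)-f_\delta\|>C_1\delta^\gamma\quad\text{for } 0\le n<n_\delta.
\end{equation}
\item[{\rm(ii)}] If $\delta_m\to0$ and $N<\infty$ is a cluster point of $(n_{\delta_m})$, then,
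along the subsequence on which $n_{\delta_m}=N$, the elements $u_{n_{\delta_m}}$ converge to a
solution $u^*$ of \eqref{eq}.
\item[{\rm(iii)}] If $\delta_m\to0$, $n_{\delta_m}\to\infty$ and $\gamma<1$, then
$\|u_{n_{\delta_m}}-y\|\to0$.
\end{enumerate}
\end{thm}

In \cite{HR} the passage to the subsequence in (ii) is made in the proof; we have put it in the statement.

\begin{proof}
Let $n_\delta$ be the least $n$ with $\|F(u_n)-f_\delta\|\le C_1\delta^\gamma$, and let
$n_\delta=\infty$ if there is no such $n$.

{\it Step 1. We show by induction that}
\begin{equation}
\label{ind}
\delta^\gamma\le La_n,\qquad \|u_n\|\le L,\qquad \|r_n\|\le\frac{La_n^2}{a_0},
\qquad 0\le n<n_\delta.
\end{equation}
For $n=0$ this follows from $a_0\ge1$, the definition of $L$, and the bound
$\|r_0\|\le\|F(u_0)-f\|+1+a_0\|u_0\|$.

Suppose that \eqref{ind} holds for some $n<n_\delta$. By \eqref{inv},
$\|u_{n+1}-u_n\|\le La_n/a_0\le L$, so $u_n$ and $u_{n+1}$ lie in $B(u_0,3L)$. By \eqref{it},
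$$
e_n:=F(u_{n+1})+a_nu_{n+1}-f_\delta=F(u_{n+1})-F(u_n)-F'(u_n)(u_{n+1}-u_n).
$$
Hence \eqref{tay} and \eqref{large} give
\begin{equation}
\label{en}
\|e_n\|\le\frac{L^2M_2(3L)}{2}\,\frac{a_n^2}{a_0^2}\le\frac{a_n^2}{a_0},
\end{equation}
and Lemma~\ref{norm} gives
\begin{equation}
\label{un}
\|u_{n+1}\|\le\|y\|+\frac{\delta}{a_n}+\frac{a_n}{a_0}.
\end{equation}
If also $n+1<n_\delta$, then
$$
C_1\delta^\gamma<\|F(u_{n+1})-f_\delta\|=\|e_n-a_nu_{n+1}\|\le\delta^\gamma+(\|y\|+2)a_n.
$$
Thus $\delta^\gamma<Ka_n\le La_{n+1}$, and \eqref{un} yields
$\|u_{n+1}\|\le\|y\|+K+1\le C_1K\le L$. Finally, by \eqref{en} and \eqref{slow},
$$
\|r_{n+1}\|=\|e_n-(a_n-a_{n+1})u_{n+1}\|\le(4+2C_1K)\frac{a_{n+1}^2}{a_0}\le\frac{La_{n+1}^2}{a_0}.
$$
This proves \eqref{ind}, and with it \eqref{en} and \eqref{un} for all $n<n_\delta$.
In particular, with $c=L$,
\begin{equation}
\label{key}
\delta^\gamma\le ca_n,\qquad \|u_{n+1}\|\le\|y\|+\frac{\delta}{a_n}+ca_n,\qquad 0\le n<n_\delta.
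\end{equation}

{\it Step 2. Estimates \eqref{key}, with any $c$ independent of $n$ and $\delta$, imply} (i)--(iii).

Since $a_n\to0$, the first inequality in \eqref{key} cannot hold for all $n$. So $n_\delta<\infty$,
which is (i). By \eqref{stop},
\begin{equation}
\label{res}
\|F(u_{n_\delta})-f\|\le C_1\delta^\gamma+\delta\to0\qquad\text{as }\delta\to0.
\end{equation}

For fixed $N$ the iterate $u_N$ depends continuously on $f_\delta$, because $F$, $F'$ and operator
inversion are continuous. Along the subsequence in (ii) it therefore tends to a limit $u^*$, the
$N$th iterate computed from $f$. By \eqref{res}, $F(u^*)=f$. This is (ii).

If $n_\delta\ge1$, then \eqref{key} with $n=n_\delta-1$ gives
$$
\|u_{n_\delta}\|\le\|y\|+c\,\delta^{1-\gamma}+c\,a_{n_\delta-1}.
$$
Under the assumptions of (iii) the last two terms tend to zero, so (iii) follows from \eqref{res}
and Lemma~\ref{conv}.
\end{proof}

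\begin{rem}
{\rm
For $y\ne0$ and large $d_0$, case (ii) occurs only when $F(u_0)=f$, and then $n_\delta=0$ for all
$\delta$. Indeed, assume \eqref{large}, $F(u_0)\ne f$, and $a_0\|y\|>\frac12L^2M_2(3L)$.
In case (ii) we would have $N\ge1$ and $a_{N-1}\|u_N\|\le\|e_{N-1}\|+C_1\delta^\gamma$.
By \eqref{en}, this gives $\|u^*\|\le L^2M_2(3L)/(2a_0)<\|y\|$, contrary to the definition of $y$.
So under these assumptions $n_\delta\to\infty$ as $\delta\to0$, and $u_{n_\delta}\to y$ if $\gamma<1$.
}
\end{rem}

We turn to the parameter conditions of \cite{HR}. By Minty's theorem \cite{Mi}, $F+aI$ is a
bijection of $H$ whenever $F:H\to H$ is continuous and monotone and $a>0$. So there is a unique
$V_n$ with $F(V_n)+a_nV_n=f_\delta$. Fix $\lambda>0$ and, as in the proof in \cite{HR}, let
$$
c_1:=\|y\|\Big(1+\frac{4}{C_1-1}\Big),\qquad R\ge\frac{a_0}{\lambda}+\|u_0\|+c_1,\qquad M_j:=M_j(R).
$$
We need only the inequalities
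\begin{equation}
\label{HRcond}
\|u_0-V_0\|\le\frac{a_0}{\lambda},\qquad \frac{M_1}{\lambda}\le\|y\|,\qquad
\frac{M_2a_n}{2\lambda^2}+c_1\frac{a_n-a_{n+1}}{a_{n+1}}\le\frac{a_{n+1}}{\lambda}\quad(n\ge0).
\end{equation}
The second and third are among the hypotheses of \cite[Theorem 10]{HR}. The first follows from two
others, namely $\|u_0-V_0\|\le\|F(0)-f_\delta\|/a_0$ and $\|F(0)-f_\delta\|\le a_0^2/\lambda$.
Hence the next statement covers every choice of parameters admitted there.

\begin{thm}
\label{orig}
Assertions {\rm(i)--(iii)} remain true if \eqref{large} is replaced by \eqref{HRcond}.
\end{thm}

\begin{proof}
By Step 2, it suffices to prove \eqref{key}. We show by induction that
\begin{equation}
\label{ind2}
u_n,V_n\in B(u_0,R),\qquad \|u_n-V_n\|\le\frac{a_n}{\lambda},\qquad 0\le n<n_\delta.
\end{equation}
For $n=0$ this follows from \eqref{HRcond}. Suppose it holds for some $n<n_\delta$.
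Lemma~\ref{norm} gives $\|V_k\|\le\|y\|+\delta/a_k$ for every $k$. Therefore
$$
C_1\delta^\gamma<\|F(u_n)-f_\delta\|\le M_1\|u_n-V_n\|+a_n\|V_n\|\le2\|y\|a_n+\delta^\gamma.
$$
Thus $\delta^\gamma<2\|y\|a_n/(C_1-1)$. Since $a_n\le2a_{n+1}$, both $\|V_n\|$ and $\|V_{n+1}\|$
are at most $c_1$. As in \cite{HR}, we use the identities
\begin{align*}
(F'(u_n)+a_nI)(u_{n+1}-V_n)&=F(V_n)-F(u_n)-F'(u_n)(V_n-u_n),\\
F(V_{n+1})-F(V_n)+a_{n+1}(V_{n+1}-V_n)&=(a_n-a_{n+1})V_n,
\end{align*}
which follow from \eqref{it} and the definition of $V_n$. Apply \eqref{inv} and \eqref{tay} to the
first. Take the inner product of the second with $V_{n+1}-V_n$ and apply \eqref{mon}. The results are
$$
\|u_{n+1}-V_n\|\le\frac{M_2a_n}{2\lambda^2},\qquad
\|V_{n+1}-V_n\|\le c_1\frac{a_n-a_{n+1}}{a_{n+1}}.
$$
By \eqref{HRcond}, these two bounds add up to at most $a_{n+1}/\lambda$. Hence
$\|u_{n+1}-V_{n+1}\|\le a_{n+1}/\lambda$ and $\|u_{n+1}\|\le c_1+a_0/\lambda$, so $u_{n+1}$ and
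$V_{n+1}$ lie in $B(u_0,R)$. This proves \eqref{ind2}. The same bounds give
$$
\|u_{n+1}\|\le\|V_n\|+\|u_{n+1}-V_n\|\le\|y\|+\frac{\delta}{a_n}+\frac{a_n}{\lambda},
\qquad 0\le n<n_\delta.
$$
Thus \eqref{key} holds with $c=\max\{2\|y\|/(C_1-1),\,1/\lambda\}$.
\end{proof}

\end{document}
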